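\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{alemma}{Lemma}[subsection]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\vT}{\mathsf{T}}
\newcommand{\vF}{\mathsf{F}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\eps}{\varepsilon}

\title{\bf How Far Can Automated Fact-Checking Backfire?\\
Sharp Asymptotic Bounds for Social Learning without Cascades}
\author{Claude}
\date{Autonomous unpublished manuscript}

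\begin{document}
\maketitle

\begin{abstract}
A new fact-checking tool cannot hurt a Bayesian user, but it can hurt those who learn from her action. We determine how large this harm can be. Agents with boundedly different priors choose among costly checks and then, in sequence, like or dislike an article. We assume that the existing checks leave no room for a cascade and satisfy a mild tail condition. We compare the probability of a wrong consensus after $t$ agents with and without an additional tool, as $t\to\infty$. The comparison is made for the worst reliability, and also article by article when the existing checks never settle the veracity. A tool with fixed error rates and independent errors multiplies this probability by at most $\e^{1/\e}\approx1.44$. An arbitrary privately consulted tool, whose errors may be shared among users or adapted to past actions, multiplies it by at most $1+\e\approx3.72$. In symmetric environments, the factor that can persist at all late dates is at most $1$ in the first case and $\e$ in the second. All four constants are sharp. The constant $\e^{1/\e}$ is attained by a Blackwell improvement in the classical herding model, while $\e$ and $1+\e$ are approached by tools that never give a false verdict.
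\end{abstract}

\section{Introduction}

A platform that adds an AI fact-checker gives every user one more option. Liu and Cao \cite{LC26} showed that the community may nevertheless lose. Users abandon accurate manual checks for the free tool, and a wrong cascade becomes more likely. A platform rarely knows enough about its users, or about the dependence among the tool's errors, to compute this effect. It therefore needs a guarantee: whatever the tool is, how much damage can it do?

For a single decision maker the answer is none \cite{Bla53}. In sequential social learning \cite{Ban92,BHW92,SmS00}, better information can hurt. Sato and Shimizu \cite{SS25} characterize when one signal is better than another for all agents and all decision problems. Lu et al.\ \cite{Lu26} show how a shared public AI verdict can lock in an error. These works identify harm but do not give a universal bound on it. When signals are unbounded, or suitable checks can be arbitrarily cheap, society learns the truth \cite{SmS00,MP16,Ali18}, and the issue is speed. Hann-Caruthers, Martynov and Tamuz \cite{HMT18} find the first-order growth of the public log-likelihood ratio. Rosenberg and Vieille \cite{RV19} determine when the expected number of mistakes is finite, and Brandl, Huang and Jain \cite{BHJ26} ask whether a planner can make it finite.

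In this paper, we bound the harm from all tools at once. We keep the binary veracity, binary actions and heterogeneous priors of \cite{LC26}, and allow arbitrary random menus of checks. We also allow correlated verdicts, which \cite{LC26} leaves open. Unlike \cite{LC26}, we assume that some agents are willing to check at every public belief, as happens when the cost of a perfect check varies across users and can be arbitrarily small. Without this assumption, no universal article-by-article bound exists (Remark~\ref{rem:cascade}). We also impose a mild tail condition on the existing checks, but none on the tool.

Our contribution is the following set of sharp constants. Let $R_t$ be the factor by which the tool multiplies the probability of a wrong consensus after $t$ agents. The probability is taken for the worst reliability or, if the existing checks never settle the veracity, for any fixed reliability.
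\begin{center}
\begin{tabular}{lcc}
\hline
least upper bound of & $\limsup R_t$ & $\liminf R_t$ (symmetric case)\\
\hline
independent tools & $\e^{1/\e}$ & $1$\\
arbitrary tools & $1+\e$ & $\e$\\
\hline
\end{tabular}
\end{center}
Thus, in this setting, Blackwell's theorem holds asymptotically for a society up to a universal factor. The bounds play the role that $4/3$ plays for Braess's paradox with affine latencies \cite{RT02}. To our knowledge, no sharp bound of this kind was known for social learning. The same inequalities show that, in the classical model with symmetric unbounded signals, seeing the whole history instead of the last action divides the asymptotic error by at most $1+\e$.

The proofs borrow the differential equation for the public belief and the decomposition into runs from \cite{HMT18}. The guarantee against arbitrary tools is a form of the improvement principle \cite{BF04,ADLO11}. The constants come from integral inequalities for convex functions, related to those of Hardy and Carleman--Knopp \cite{HLP52}.

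\section{The Model}

\subsection{Article, Agents and Fact-Checking}

An article has \emph{veracity} $v\in\{\vT,\vF\}$ (truthful or fake) and \emph{reliability} $r=\P[v=\vT]\in(0,1)$. Agents $t=1,2,\dots$ each like ($\sL$) or dislike ($\sD$) it, after seeing the history $\mathcal H_{t-1}$ of earlier actions. Liking a fake article or disliking a truthful one costs $1$.

Each agent has a private \emph{type}. Types are i.i.d.\ and independent of $v$. A type consists of a \emph{bias} $\gamma\in[1/B,B]$, where $B\ge1$, and a menu of methods. The agent's prior odds of $\vF$ are $\gamma(1-r)/r$, and she has correct beliefs conditional on $v$. A \emph{method} costs $K\ge0$ and returns a private signal that is independent of everything else given $v$. A \emph{plan} selects at most one method and maps its signal to an action. Its error rates are
\[
e_1=\P[\sD\mid \vT],\qquad e_2=\P[\sL\mid\vF].
\]
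We call this society the \emph{baseline}.

A \emph{tool} gives the agents additional plans. The baseline plans remain available with the same costs and error rates. Verdicts remain private, and each type remains independent of $v$ and of the past. A new plan has error rates $e_1,e_2$ and expected costs $K_\vT,K_\vF\ge0$ under the two veracities, all computed given the history and the type. Unequal costs allow an agent to consult the tool and then decide whether to verify. Baseline plans have $K_\vT=K_\vF=K$.

The tool is \emph{independent} if the available quadruples $(e_1,e_2,K_\vT,K_\vF)$ depend only on the agent's i.i.d.\ type, which may include her access to the tool. An \emph{arbitrary} tool need not satisfy this. Objects that refer to the society with the tool carry a tilde. All bounds hold in every perfect Bayesian equilibrium.

\subsubsection*{Discussion}
Independent tools include any collection of channels with fixed prices and conditionally independent verdicts, and any Blackwell improvement of an i.i.d.\ signal. Arbitrary tools may give everyone the same answer, have blind spots that depend on the article, be retrained on past actions, or be run by an adversary. Agents are assumed to know how the tool works. For $p<1$, the ideological priors $b$ of \cite{LC26} correspond to the bounded bias $\gamma=q/(pb+(1-p)(1-b))$, in the notation of that paper.

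\subsection{The Individual Decision Problem}

The \emph{public belief} is $\rho_t=\P[v=\vF\mid\mathcal H_t]$. Its \emph{side}, or the \emph{consensus}, is $\sL$ if $\rho_t\le\frac12$ and $\sD$ otherwise. Its \emph{doubt} is the odds against the consensus,
\[
x_t=\min\{\rho_t/(1-\rho_t),\ (1-\rho_t)/\rho_t\}.
\]
On side $\sL$ with doubt $x$, an agent's odds of $\vF$ are $\gamma x$. Her gain from a plan, relative to liking without a check, is a positive multiple of
\begin{equation}\label{eq:gain}
x(1-e_2-K_\vF)-(e_1+K_\vT)/\gamma .
\end{equation}
Let $w_\sL(x)$ be the supremum of \eqref{eq:gain} over her baseline plans, averaged over types. Define $w_\sD$ by exchanging the two veracities and the two actions, and replacing $\gamma$ by $1/\gamma$. Each $w_\sigma$ is convex, with $0\le w_\sigma(x)\le x$. Write
\[
k_\sigma(x)=w_\sigma(x)/x,\qquad h_\sigma(x)=w_\sigma'(x+).
\]
Both functions are nondecreasing, and $k_\sigma\le h_\sigma\le1$. An independent tool has a convex value function $\tilde w_\sigma\ge w_\sigma$, defined in the same way. A society is \emph{symmetric} if its two value functions coincide. We omit $\sigma$ when the side is fixed.

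\begin{assumption}\label{as}
The baseline satisfies the following.
\begin{enumerate}[label=(\alph*),nosep]
\item At every public belief in $(0,1)$, a positive share of types strictly prefer some check to both unchecked actions.
\item There is $N>1$ such that $k_\sigma(x^N)\le\frac12k_\sigma(x)$ for both $\sigma$ and all small $x$.
\end{enumerate}
\end{assumption}

Part (a) excludes cascades and gives $w_\sigma(x)>0$ for $x>0$. Part (b) gives $h_\sigma(0)=0$. Both parts hold for a perfect manual check whose cost has a distribution function of order $K^a$ near zero, $a>0$, since then $k_\sigma(x)\asymp x^a$. They also hold for a free Gaussian signal. Part (b) even allows $k_\sigma(x)\asymp(\ln\frac1x)^{-a}$.

\subsection{Learning Dynamics}

Fix $\delta\in(0,\frac1{4B}]$ with $h_\sigma(\delta)\le\frac14$ on both sides. If an independent tool has $\tilde h_\sigma(0)=0$, require also $\tilde h_\sigma(\delta)\le\frac14$. Put
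\[
\lambda(u)=-\ln(1-u),\qquad\psi=1/\lambda .
\]
Suppose the doubt is $x\in(0,\delta]$. Let $\alpha$ and $\beta$ be the probabilities that the next agent opposes the consensus when it is wrong and when it is right, respectively. If she conforms, the doubt becomes $x'=x(1-\alpha)/(1-\beta)$.

\begin{lemma}[one step]\label{lem:step}
With any tool,
\begin{equation}\label{eq:step}
\beta\le Bx\alpha,\qquad x-x'\ge\max\{w(x),\,x\alpha/2\}.
\end{equation}
With an independent tool, $w$ may be replaced by $\tilde w$, and
$\ln(x/x')\ge\lambda(g)-2Bx\alpha$ for a subgradient $g$ of $\tilde w$ at $x$. In the baseline,
$|\ln(x/x')-\lambda(g)|\le2Bx\alpha$ for a subgradient $g$ of $w$ at $x$.
\end{lemma}

\begin{proof}
Take side $\sL$. The chosen plans are at least as good as the baseline plans. Averaging \eqref{eq:gain} over types gives
\[
x(\alpha-\E K_\vF)-(\beta+\E K_\vT)/B\ \ge\ w(x)\ \ge\ 0 .
\]
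Hence $\beta+\E K_\vT\le Bx\alpha\le\alpha/4$, and $x(\alpha-\beta)\ge w(x)$ because $x\le1/B$. Since $x-x'\ge x(\alpha-\beta)$, this proves \eqref{eq:step}.

For an independent tool the same argument applies to $\tilde w$. Holding the chosen plans fixed gives an affine minorant of $\tilde w$ that touches it at $x$. Its slope $g=\alpha-\E K_\vF\le\alpha$ is therefore a subgradient. Now use $\ln(x/x')=\lambda(\alpha)-\lambda(\beta)$ and $0\le\lambda(\beta)\le2\beta$.

In the baseline, $K_\vF=K_\vT$ gives $\alpha-g\le Bx\alpha$. Since $g\le\frac14$, we get $\alpha\le\frac13$, and so $\lambda(\alpha)-\lambda(g)\le2Bx\alpha$.
\end{proof}

Thus the doubt falls by about $xw'(x)$ per agent in the baseline, and by at least $w(x)$ under any tool. The corresponding times to reach doubt $x$ are
\begin{equation}\label{eq:times}
\tau(x)=\int_x^\delta\psi(h(y))\,\frac{dy}{y},\qquad
S(x)=\int_x^\delta\psi(k(y))\,\frac{dy}{y}.
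\end{equation}
We compare three curves on each side.
\begin{enumerate}[label=(\roman*),nosep]
\item The \emph{baseline curve} is the inverse function $X=\tau^{-1}$.
\item For an independent tool with $\tilde h(0)=0$, define $\tilde\tau$ and $\tilde X$ likewise from $\tilde h$. If $\tilde h(0)>0$, set $\tilde X=0$.
\item The \emph{guaranteed curve} is given by $Y(0)=\delta$ and $Y(n+1)=Y(n)-w(Y(n))$.
\end{enumerate}
Write $\bar X=\max_\sigma X_\sigma$ and $\bar Y=\max_\sigma Y_\sigma$. The nonzero curves decrease to $0$, and their logarithmic slopes tend to $0$. So a fixed shift of time changes them by a factor $1+o(1)$, and they decay more slowly than any exponential. Since $k$ is nondecreasing, each step of $Y$ increases $S$ by at least one. Hence
\begin{equation}\label{eq:SY}
S(Y(n))\ge n .
\end{equation}

\section{Problem of Welfare Change}

\subsection{Welfare Definition}

\begin{definition}[consensus error]
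The \emph{error} after $t$ agents is the probability of a wrong consensus,
$\eps_t(r)=\E[\min\{\rho_t,1-\rho_t\}]$.
\end{definition}

With a common prior ($B=1$), this is the probability that agent $t$ acts wrongly, because her action is an optimal guess given $\mathcal H_t$. In the symmetric setting of \cite{LC26}, $1-\lim_t\eps_t$ is the welfare studied there. Under Assumption~\ref{as} the error tends to zero with or without a tool, so we compare errors in ratio:
\[
R_t(r)=\frac{\tilde\eps_t(r)}{\eps_t(r)},\qquad
R_t^*=\frac{\sup_r\tilde\eps_t(r)}{\sup_r\eps_t(r)} .
\]
The baseline is \emph{nonrevealing} if $0<\rho_t<1$ almost surely (a.s.) for all $t$ and $r$. This holds when the two conditional laws of each baseline signal are mutually absolutely continuous, as in \cite{SmS00,Ali18}. We bound $R_t(r)$ for nonrevealing baselines. Our bounds on $R_t^*$ also cover perfect manual checks.

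\subsection{Problem Setup}

Our question is the following.
\begin{center}
\emph{Over all baselines satisfying Assumption~\ref{as} and all tools,\\ how large can the error ratio be as $t\to\infty$?}
\end{center}
The upper limit of the ratio measures harm at the worst late dates. The lower limit measures harm that persists at all late dates.

\begin{remark}\label{rem:cascade}
If cascades are allowed, $R_t(r)$ has no universal bound. Take $B=1$, $r=\frac12$, and a single method with cost $\frac14$ and both error rates $\eta\in(0,\frac14)$. The first agent checks, so $\eps_t\le\eta$ for $t\ge1$. Add a free binary tool with both error rates $\frac15$, and let agents use at most one method. The costly method is then never used. Verdicts affect actions only at doubts of at least $\frac14$, and an action changes the odds by a factor of at most $4$. The doubt thus stays at least $\frac1{16}$, and $R_t(\frac12)\ge1/(17\eta)$.
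\end{remark}

\section{Results and Analysis}

\begin{theorem}[bounds on backfire]\label{thm:upper}
Suppose Assumption~\ref{as} holds. Let $R_t$ denote $R_t^*$ or, if the baseline is nonrevealing, $R_t(r)$ for any fixed $r$.
\begin{enumerate}[label=(\alph*)]
\item For every independent tool, $\limsup_t R_t\le\e^{1/\e}$. If the society is symmetric both with and without the tool, then $\liminf_tR_t\le1$.
\item For every tool, $\limsup_tR_t\le1+\e$. If the baseline is symmetric, then $\liminf_tR_t\le\e$.
\end{enumerate}
\end{theorem}

The constant $1$ is attained by a tool that nobody uses. The other three are also optimal.

\begin{theorem}[sharpness]\label{thm:sharp}
In each statement below, agents have a common prior and use at most one method. The baseline consists of one free signal, is symmetric and nonrevealing, and satisfies Assumption~\ref{as}. The conclusions hold for both $R_t(r)$ and $R^*_t$.
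\begin{enumerate}[label=(\alph*)]
\item There are a baseline and a Blackwell more informative i.i.d.\ signal whose addition gives $\limsup_tR_t=\e^{1/\e}$, for every $r$.
\item For every $\eta>0$ there are a baseline, a reliability $r$ and a free tool with $\liminf_tR_t\ge\e-\eta$. There is another such triple with $\limsup_tR_t\ge1+\e-\eta$. Both tools either report the true veracity or abstain, and their answers are i.i.d.\ given the veracity and one hidden feature of the article.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:sharp} is proved in Appendix~\ref{app:sharp}. For Theorem~\ref{thm:upper}, we first reduce the errors to the three curves.

\begin{proposition}\label{prop:reduce}
Suppose Assumption~\ref{as} holds.
\begin{enumerate}[label=(\alph*)]
\item Uniformly over all $r$ and all tools,
$\tilde\eps_t(r)\le rY_\sL(t)+(1-r)Y_\sD(t)+o(\bar Y(t))$.
\item For a fixed independent tool, including the empty tool, uniformly in $r$,
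\[
\tilde\eps_t(r)\le(1+o(1))\big(r\tilde X_\sL(t)+(1-r)\tilde X_\sD(t)\big)+o(\bar Y(t)).
\]
\item In the baseline, $\sup_r\eps_t(r)\ge(1-o(1))\bar X(t)$. If it is nonrevealing, then for each $r$,
\[
\eps_t(r)\ge(1-o(1))\big(rX_\sL(t)+(1-r)X_\sD(t)\big).
\]
\end{enumerate}
Part (c) needs only Assumption~\ref{as}(a) and $h_\sigma(0)=0$.
\end{proposition}

\begin{proof}[Proof idea]
While agents conform, Lemma~\ref{lem:step} ties the doubt to the curves. A tool can also provoke false reversals of the consensus. By the first inequality in \eqref{eq:step}, these are at most $B$ times as likely as justified reversals. A renewal argument then shows that almost all of the late error comes from a single long stretch of conformity. The full proof is in Appendix~\ref{app:reduce}.
\end{proof}

It remains to compare the curves. Propositions~\ref{prop:ind} and~\ref{prop:arb} below do not use Assumption~\ref{as} beyond $w>0$ and $h(0)=0$. On $(0,\frac14]$, differentiation shows that $\psi$ is decreasing and convex and that $\sqrt\lambda$ is concave. Also $u\le\lambda(u)\le u/(1-u)$ and $-\psi'(u)=1/((1-u)\lambda(u)^2)$. Hence, for $0<u\le u'\le\frac14$,
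\begin{equation}\label{eq:psi}
\frac{1-u}{u}\le\psi(u)\le\frac1u,\qquad
\psi(u)-\psi(u')\le\frac{1}{1-u'}\Big(\frac1u-\frac1{u'}\Big).
\end{equation}

\subsection{Independent Errors}

A tool raises the value $w$, but the speed of learning depends on the slope $w'$, which may fall. Convexity limits how far and for how long it can fall.

\begin{proposition}\label{prop:ind}
For an independent tool, on each side,
\[
\limsup_{t}\tilde X(t)/X(t)\le\e^{1/\e},\qquad \liminf_{t}\tilde X(t)/X(t)\le1 .
\]
\end{proposition}

\begin{proof}
We may assume $\tilde h(0)=0$. The weight $V(y)=-\psi'(\tilde h(y))/y$ is positive and decreasing, and tends to infinity as $y\to0$. Let $f\le\tilde w$ be convex on $[x,\delta]$, with slopes in $(0,\frac14]$. Convexity of $\psi$ gives
\begin{equation}\label{eq:compare}
\int_x^\delta\psi(f'(y))\frac{dy}y-\tilde\tau(x)\ \ge\ \int_x^\delta V\,(\tilde w-f)'\,dy .
\end{equation}
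If $f(x)=\tilde w(x)$, the right side is nonnegative. Indeed, by the second mean value theorem it equals $V(x)(\tilde w-f)(y)$ for some $y\in[x,\delta]$.

\emph{Upper limit.} Fix $c>\e^{1/\e}$. For small $x$, let $\kappa=\tilde w(cx)/(cx)$, which tends to $0$ with $x$. The function $f(y)=\max\{w(y),\kappa y\}$ lies below $\tilde w$ on $[cx,\delta]$ and equals it at $cx$. Since $k(cx)\le\kappa<k(\delta)$, there is $u\ge c$ with $ux<\delta$ and $k(ux)=\kappa$. Then $f(y)=\kappa y$ below $ux$, and $f=w$ above it. Applying \eqref{eq:compare} at $cx$ gives
\[
\tilde\tau(cx)-\tau(x)\le\psi(\kappa)\ln\frac uc-\int_x^{ux}\psi(h(y))\frac{dy}y .
\]
Since $h$ is nondecreasing, its mean on $[x,ux]$ with weight $1/y$ is at most its unweighted mean. The latter is at most
\[
\frac{w(ux)}{ux-x}=\frac{\kappa u}{u-1}=:\kappa' .
\]
Note that $\kappa'\le\kappa c/(c-1)\to0$. By Jensen's inequality, the last integral is at least $\psi(\kappa')\ln u$. Using \eqref{eq:psi} and $1/\kappa-1/\kappa'=1/(\kappa u)$, we obtain
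\[
\tilde\tau(cx)-\tau(x)\le\frac1\kappa\Big[\frac{1}{1-\kappa'}\cdot\frac{\ln u}{u}-(1-\kappa)\ln c\Big].
\]
Now $(\ln u)/u\le1/\e<\ln c$, so the bracket is negative for small $x$. Taking $x=X(t)$ gives $\tilde X(t)\le cX(t)$ for large $t$.

\emph{Lower limit.} Let $D=\tilde w-w\ge0$ and $J(x)=\int_x^\delta VD'\,dy$. By \eqref{eq:compare}, $\tau-\tilde\tau\ge J$. Suppose that $J(x)\to-\infty$ as $x\to0$, and let $x_*$ maximize $J$ on $(0,\delta]$. For $u>0$, let $y_u$ be the left endpoint of the interval $\{y\le x_*:1/V(y)>u\}$, with $y_u=x_*$ if it is empty. Then $y_u>0$, and $y_u\to0$ as $u\to0$. Since $D'$ is bounded, Fubini's theorem gives
\[
D(x_*)=\int_0^{x_*}\frac1V\,VD'\,dy=\int_0^\infty\big(J(y_u)-J(x_*)\big)\,du<0,
\]
a contradiction. So there are a constant $C$ and points $x_i\to0$ with $\tilde\tau(x_i)\le\tau(x_i)+C$. At $t_i=\lceil\tau(x_i)+C\rceil$ we have $\tilde X(t_i)\le x_i=(1+o(1))X(t_i)$.
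\end{proof}

The proof also identifies the worst case. The baseline value is nearly affine while the doubt falls by the factor $u=\e$, and the tool replaces its slope by one that is $1-1/\e$ times as large.

\subsection{Shared and Adaptive Errors}

When errors are shared, a tool's chance of exposing a wrong consensus declines as its failures accumulate. The tool can then remain barely preferable to the baseline checks at every date. This slows learning from the rate $xw'(x)$ to nearly the guaranteed rate $w(x)$. The ratio of these two rates can be arbitrarily large, but the ratio of the resulting errors cannot.

\begin{proposition}\label{prop:arb}
On each side,
\[
\limsup_tY(t)/X(t)\le1+\e,\qquad\liminf_tY(t)/X(t)\le\e .
\]
\end{proposition}

\begin{proof}
\emph{Upper limit.} Fix $c>1+\e$ and put
\[
\eta=\min\Big\{\frac{\ln c-1}{c-1},\ \ln(c-1)-1\Big\}>0 .
\]
We claim that every nonincreasing $f\ge0$ on $[x,\infty)$ satisfies
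\begin{equation}\label{eq:hardy}
\int_{cx}^\infty\frac{1+\eta x/y}{(y-x)^2}\Big(\int_x^yf(s)\,ds\Big)dy\ \le\ \int_x^\infty f(y)\frac{dy}y .
\end{equation}
By scaling and linearity, it suffices to take $x=1$ and $f=\mathbf 1_{[1,z]}$. The right side is then $\ln z$. On the left, the term containing $\eta$ is at most $\eta\min\{1,z-1\}$, because $\int_c^\infty dy/(y(y-1))<1$. If $z\le c$, the other term is $(z-1)/(c-1)$, while $\ln z\ge(z-1)\ln c/(c-1)$ by concavity. If $z>c$, the other term is $1+\ln(z-1)-\ln(c-1)$. In both cases the choice of $\eta$ proves \eqref{eq:hardy}.

Choose $\delta'\le\delta$ with $(1-h(\delta'))^{-2}\le1+\eta$. For $cx\le y\le\delta'$, let $\bar h$ be the mean of $h$ on $[x,y]$. Then $k(y)\ge(1-x/y)\bar h$. By \eqref{eq:psi} and Jensen's inequality,
\[
\psi(k(y))\le\Big(1+\frac{(1+\eta)x}{y-x}\Big)\psi(\bar h)
\le\frac{y+\eta x}{(y-x)^2}\int_x^y\psi(h(s))\,ds .
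\]
Divide by $y$, integrate, and apply \eqref{eq:hardy} to $f=(\psi\circ h)\mathbf 1_{[x,\delta']}$. This gives $S(cx)\le\tau(x)+C$, with $C=S(\delta')$. Taking $x=X(t-C)$ and using \eqref{eq:SY}, we get
\[
Y(t)\le cX(t-C)=(c+o(1))X(t).
\]

\emph{Lower limit.} Let $U$ be uniform on $(0,1)$, so that $k(y)=\E\,h(Uy)$. For a positive random variable $Z$, write $M[Z]=(\E Z^{-1/2})^{-2}$. Concavity of $\sqrt\lambda$ gives $\psi(k(y))\le M[\psi(h(Uy))]$. The mean $M$ is superadditive, by Minkowski's inequality for negative exponents \cite{HLP52}. Integrating against $dy/y$ therefore yields, for $x<\delta$,
\[
S(x)\le M[\tau(Ux)-\tau(U\delta)]\le M[\tau(Ux)].
\]
Fix $c>\e$. Suppose that $S(cx)\ge\tau(x)$ for all $x\le x_*$, where $cx_*<\delta$. The increasing function $\varphi=\tau^{-1/2}$ then satisfies
\[
\varphi(x)\ge\E\,\varphi(cUx)\qquad(x\le x_*).
\]
Multiply $x$ by independent copies of $cU$ until it exceeds $x_*$. This happens a.s., since $\E\ln(cU)=\ln c-1>0$. Along the stopped walk, $\varphi$ is a nonnegative supermartingale. Hence $\varphi(x)\ge\varphi(x_*)$ for all $x\le x_*$, which contradicts $\varphi(0+)=0$.

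So $S(cx_i)<\tau(x_i)$ along some sequence $x_i\to0$. At $t_i=\lceil\tau(x_i)\rceil$, inequality \eqref{eq:SY} gives $Y(t_i)\le cx_i=(c+o(1))X(t_i)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Proposition~\ref{prop:arb}, the remainders $o(\bar Y)$ in Proposition~\ref{prop:reduce} are $o(\bar X)$. By Proposition~\ref{prop:reduce}(c), they are negligible relative to the denominator of $R_t$. Dividing parts (a) and (b) of that proposition by part (c) gives
\[
R_t\le\max_\sigma\frac{Y_\sigma(t)}{X_\sigma(t)}+o(1)
\qquad\text{and}\qquad
R_t\le\max_\sigma\frac{\tilde X_\sigma(t)}{X_\sigma(t)}+o(1)
\]
for arbitrary and independent tools, respectively. Propositions~\ref{prop:ind} and~\ref{prop:arb} now bound the upper limits. Under the stated symmetry, the two ratios in each maximum coincide, so these propositions also bound the lower limits.
\end{proof}

Two consequences bear on the design questions of \cite{LC26}, under the hypotheses of Theorem~\ref{thm:upper}. First, consider the tool of \cite{LC26}, a binary check with fixed positive error rates that is used in place of the other methods. It offers no gain at small doubts, so $\tilde w=w$ near zero. The last display then gives $\limsup_tR_t\le1$ at every accuracy. Second, consider a platform with several independent channels. Offering all of them loses at most the asymptotic factor $\e^{1/\e}$ against any fixed selection that satisfies those hypotheses.

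\subsection{Observing Only the Predecessor (Extension)}

Rosenberg and Vieille \cite{RV19} found that the criterion for finitely many expected mistakes is the same whether agents see all past actions or only the last one. Proposition~\ref{prop:arb} gives a sharp comparison of the two error probabilities themselves.

\begin{corollary}\label{cor}
Let agents have the common prior $r=\frac12$ and one free signal. Suppose the signal is symmetric between the veracities, with mutually absolutely continuous conditional laws and unbounded likelihood ratios. Let $p_t$ be the error probability of agent $t$ when each agent sees only her predecessor and ties are broken symmetrically. Then
\[
\limsup_tp_t/\eps_t\le1+\e,\qquad\liminf_tp_t/\eps_t\le\e ,
\]
and both constants are optimal. No tail condition is needed.
\end{corollary}

\begin{proof}
Unbounded likelihood ratios give Assumption~\ref{as}(a), and absolute continuity gives $h(0)=0$. So $\eps_t\ge(1-o(1))X(t)$ by Proposition~\ref{prop:reduce}(c). By symmetry, the odds against the action of agent $t$ are $u_t=p_t/(1-p_t)$. Hence $p_{t+1}=(u_t-w(u_t))/(1+u_t)$, that is,
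\begin{equation}\label{eq:line}
u_{t+1}=\frac{u_t-w(u_t)}{1+w(u_t)} .
\end{equation}
Thus $u_t\to0$, and $p_t\le u_t\le Y(t-t_0)$ for some $t_0$ and all $t\ge t_0$. Proposition~\ref{prop:arb} gives both bounds. Optimality is shown at the end of Appendix~\ref{app:sharp}.
\end{proof}

\section{Conclusions}

When the existing checks exclude cascades and satisfy a mild tail condition, the asymptotic harm from a new tool is bounded by universal constants, in the sense of Theorem~\ref{thm:upper}. The constants depend on whether the tool's errors are independent, and not on its accuracy or price. In symmetric environments, an independent tool cannot raise the error by a fixed factor at all late dates. A tool with shared blind spots can, even if every verdict it gives is true.

Three questions remain open. First, our bounds are asymptotic, and it would be useful to know from which date they apply. Second, we do not know the weakest condition that can replace Assumption~\ref{as}(b), or the sharp constants for persistent harm without symmetry. Third, our agents understand the dependence among the tool's errors. How much more is lost if they neglect it?

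\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Proposition~\ref{prop:reduce}}\label{app:reduce}

A \emph{run} starts the first time the doubt is at most $\delta$. It ends with the first action against its side. The next run starts as soon as the doubt is again at most $\delta$, possibly at once. In Lemmas~\ref{lem:run} and~\ref{lem:final}, $x_n$ denotes the doubt after $n$ conforming actions of a run, and $\alpha_n,\beta_n,g_n$ are the corresponding quantities of Lemma~\ref{lem:step}. They are determined by the history at the start of the run. At zero doubt, all later agents conform a.s.

\begin{alemma}[doubt along a run]\label{lem:run}
Suppose Assumption~\ref{as}(a) holds and $h_\sigma(0)=0$.
\begin{enumerate}[label=(\alph*),nosep]
\item With any tool, $x_n$ is nonincreasing and $x_n\le Y(n)$.
\item With a fixed independent tool, $x_n\le(1+o(1))\tilde X(n)+o(Y(n))$, uniformly over runs.
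\item In the baseline, each run with $x_0>0$ has $x_n\ge(1-o(1))X(n)$.
\end{enumerate}
\end{alemma}

\begin{proof}
Part (a) follows from \eqref{eq:step}, since $x-w(x)$ is nondecreasing. If $\tilde h(0)>0$, Lemma~\ref{lem:step} gives $x_n\le(1-\tilde h(0))^n=o(Y(n))$. So assume $\tilde h(0)=0$. This includes the baseline, where $\tilde h=h$.

Put $z_n=\ln(1/x_n)$ and $Z=\ln(1/\tilde X)$. Then $Z'=\lambda(\tilde h(\e^{-Z}))$ almost everywhere. Since subgradients are monotone,
\begin{equation}\label{eq:mono}
\begin{aligned}
z_n<Z(s)&\ \Longrightarrow\ \lambda(g_n)\ge Z(s+1)-Z(s),\\
z_n>Z(s+1)&\ \Longrightarrow\ \lambda(g_n)\le Z(s+1)-Z(s).
\end{aligned}
\end{equation}
Fix $n_0$ and let $\Lambda=\lambda(\tilde h(Y(n_0)))$. This bounds $\lambda(g_n)$ for $n\ge n_0$, and it bounds $Z'$ beyond $\tilde\tau(Y(n_0))$. By \eqref{eq:step}, the perturbations $\pi_n=2Bx_n\alpha_n$ of Lemma~\ref{lem:step} satisfy
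\[
\sum_{n\ge n_0}\pi_n\le4B\sum_{n\ge n_0}(x_n-x_{n+1})\le4BY(n_0).
\]

For (b), we need only consider $x_n>0$. Let $s=\tilde\tau(Y(n_0))$ and $d_j=Z(s+j)-z_{n_0+j}$, so that $d_0\le0$. If $d_j\le0$, then $d_{j+1}\le\Lambda$. If $d_j>0$, then $d_{j+1}\le d_j+\pi_{n_0+j}$ by \eqref{eq:mono}. Thus $d_j\le\Lambda+4BY(n_0)$ for all $j$. Here $s$ does not depend on the run.

For (c), Lemma~\ref{lem:step} shows that the doubt stays positive. Let $s=\tau(x_{n_0})$ and $d_j=z_{n_0+j}-Z(s+j)$, so that $d_0=0$. If $d_j\le\Lambda$, then $d_{j+1}\le2\Lambda+\pi_{n_0+j}$. If $d_j>\Lambda$, then $d_{j+1}\le d_j+\pi_{n_0+j}$ by \eqref{eq:mono}. Thus $d_j\le2\Lambda+4BY(n_0)$ for all $j$.

In both cases $Z(s+j)-Z(n_0+j)\to0$ as $j\to\infty$. The bounds on $d_j$ tend to $0$ as $n_0\to\infty$, which proves the claims.
\end{proof}

Let $\ell\in\{1,2,\dots,\infty\}$ be the number of actions in a run, including the one that ends it. A \emph{wait} is the number of actions before the first run, or between the end of one run and the start of the next.

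\begin{alemma}[the last run is correct]\label{lem:final}
Suppose Assumption~\ref{as}(a) holds and $h_\sigma(0)=0$. There are $C,c>0$ with the following property. For every tool, every $r$ and every $n\ge0$, each wait $W$ and each run length $\ell$ satisfy, given the history at their start,
\[
\P[W>n]\le C\e^{-cn},\qquad\P[n<\ell<\infty]\le(1+B)x_n\le(1+B)\bar Y(n).
\]
Almost surely some run is infinite, and its side is correct.
\end{alemma}

\begin{proof}
An agent with belief $\pi$ has loss at least $\min\{\pi,1-\pi\}(e_1+e_2)$. Her loss is also at most $\min\{\pi,1-\pi\}-G$, where $G\ge0$ is her gain from the baseline menu over the best unchecked action. Hence $1-e_1-e_2\ge G$.

The mean of $G$ over types is continuous in the public belief $\rho$, and it is positive by Assumption~\ref{as}(a). So $\Delta=\E[1-e_1-e_2]$ is bounded away from zero while the doubt exceeds $\delta$. The next public belief $\rho'$ satisfies $\E|\rho'-\rho|=2\rho(1-\rho)\Delta$. During a wait, each increment of the bounded martingale $(\rho_t)$ thus has conditional variance at least some $c_0>0$. From any history, the expected remaining wait is therefore at most $1/c_0$. Markov's inequality, applied repeatedly, gives the exponential tail.

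Within a run, Bayes' rule gives
\[
\P[\text{side wrong},\,\ell>n]=x_n\,\P[\text{side right},\,\ell>n]\le x_n .
\]
So a run on the wrong side ends a.s. The same identity and $\beta_n\le Bx_n\alpha_n$ give
\[
\P[\text{side right},\,\ell=n+1]\le B\,\P[\text{side wrong},\,\ell=n+1].
\]
Summing proves the bound on $\ell$. In particular, each run ends with probability at most $(1+B)\delta\le\frac12$, so some run is infinite a.s.
\end{proof}

A distribution on $[0,\infty)$ with positive tail $\bar F$ is \emph{subexponential} if the sum of two independent copies has tail asymptotic to $2\bar F$. We use the following facts from \cite[Ch.~3]{FKZ13}. The first is due to Pitman \cite{Pit80}.
\begin{enumerate}[label=(S\arabic*)]
\item Let $\bar F=\e^{-H}$, with $H$ absolutely continuous and $H'$ nonincreasing to $0$. If $\e^{tH'(t)-H(t)}H'(t)$ is integrable, the distribution is subexponential.
\item A tail asymptotic to a positive multiple of a subexponential tail is subexponential. Adding an independent nonnegative variable with an exponentially decaying tail leaves a subexponential tail asymptotically unchanged.
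\item The sum of an independent geometric number $J$ of i.i.d.\ subexponential variables has tail asymptotic to $\E[J]\bar F$.
\end{enumerate}

Let $\Theta$ be the starting time of the infinite run. For $t>2m$, let $A_{t,m}$ be the event that some run starts by time $m$ and has not ended by time $t-m$.

\begin{alemma}[late errors come from one long run]\label{lem:late}
Suppose Assumption~\ref{as} holds. There are numbers $\eta_m\to0$ such that for each $m$, as $t\to\infty$, uniformly over all tools and all $r$,
\[
\P[\Theta>t,\ A_{t,m}^c]\le(\eta_m+o(1))\bar Y(t).
\]
\end{alemma}

\begin{proof}
\emph{Step 1: the tail $\bar F=\bar Y/\delta$ is subexponential.}
On one side, interpolate $H(n)=\ln(\delta/Y(n))$ linearly. Its slopes $\lambda(k(Y(n)))$ decrease to $0$. For large noninteger $t$, let $y=Y(\lfloor t\rfloor)$, and let $s\le t$ be the first integer with $Y(s)<y^{1/N}$. Then $H(s)\ge H(t)/(2N)$. By Assumption~\ref{as}(b) and convexity of $\lambda$, the slope of $H$ is at least $2H'(t)$ on $[0,s]$. It is at least $H'(t)$ on $[s,t]$. Hence
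\[
tH'(t)\le\tfrac12H(s)+H(t)-H(s)\le\Big(1-\frac1{4N}\Big)H(t).
\]
The minimum of the two functions $H$ is concave and satisfies the same inequality for almost all large $t$. For this minimum, the integrand in (S1) is eventually at most $\e^{-H/(4N)}H'$, which is integrable. Interpolation changes the tail by a factor $1+o(1)$, so (S1) and (S2) prove the claim.

\emph{Step 2: domination by independent variables.}
If $J$ runs are finite, then
\[
\Theta=W_0+\sum_{j\le J}(\ell_j+W_j).
\]
Reveal the waits and runs in order, and apply quantile coupling with the conditional bounds of Lemma~\ref{lem:final}. This gives independent variables $\hat W_j\ge W_j$ and $\xi_j\ge\ell_j\mathbf 1\{\ell_j<\infty\}$, with $\infty\cdot0=0$. The $\hat W_j$ have a common exponentially decaying tail, and $\P[\xi_j>n]=(1+B)\bar Y(n)$. These laws do not depend on the tool or on $r$.

Let $\hat J\ge J$ be the number of positive $\xi_j$ before the first zero. It is geometric. Given $\hat J$, the variables $\xi_1,\dots,\xi_{\hat J}$ are i.i.d.\ with tail $\bar F$. Put
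\[
\hat\Theta=\hat W_0+\sum_{j\le\hat J}(\xi_j+\hat W_j),\qquad\xi^*=\max_{j\le\hat J}\xi_j ,
\]
where an empty maximum is $0$.

If $\Theta>t$ and $\Theta-\max_{j\le J}\ell_j\le m$, then the longest finite run starts by time $m$ and ends after time $t-m$. So $A_{t,m}$ occurs. A sum of nonnegative terms minus its largest term is nondecreasing in each term. Therefore
\[
\P[\Theta>t,\,A^c_{t,m}]\le\P[\hat\Theta>t,\ \hat\Theta-\xi^*>m]
\le\P[\hat\Theta>t]-\P[\xi^*>t,\ \hat\Theta-\xi^*\le m].
\]
By (S2) and (S3), the first term on the right is asymptotic to $\E[\hat J]\bar F(t)$. Since $t>m$, the second term equals
\[
\bar F(t)\sum_{n\ge1}n\,\P[\hat J=n]\;
\P\Big[\sum_{j=0}^n\hat W_j+\sum_{j=1}^{n-1}\xi_j\le m\ \Big|\ \hat J=n\Big].
\]
The sum increases to $\E[\hat J]$ as $m\to\infty$, which proves the lemma.
\end{proof}

\subsubsection*{Proof of (a) and (b)}
Let $Q_\sigma(n)$ bound the doubt after $n$ conforming actions of any run on side $\sigma$. The process $\mu_t=\min\{\rho_t,1-\rho_t\}$ is a supermartingale, and $A=A_{t,m}$ is determined by $\mathcal H_{t-m}$. On $A$, the run has lasted at least $t-2m$ steps by time $t-m$. Thus $\mu_{t-m}$ is at most $(1-\rho_{t-m})Q_\sL(t-2m)$ on side $\sL$, and at most $\rho_{t-m}Q_\sD(t-2m)$ on side $\sD$. Since $\E\rho_{t-m}=1-r$,
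\[
\E[\mu_t;A]\le\E[\mu_{t-m};A]\le rQ_\sL(t-2m)+(1-r)Q_\sD(t-2m).
\]
A wrong consensus at time $t$ implies $\Theta>t$ a.s., so $\E[\mu_t;A^c]\le\P[\Theta>t,A^c]$. Insert the bounds of Lemma~\ref{lem:run}(a) or (b), and that of Lemma~\ref{lem:late}. Letting $t\to\infty$ and then $m\to\infty$ proves both parts.

\subsubsection*{Proof of (c)}
Now $x_t$ is again the doubt at date $t$. By Bayes' rule,
\[
\eps_t(r)=\E[x_t;\ v=\vT,\ \text{side }\sL]+\E[x_t;\ v=\vF,\ \text{side }\sD].
\]
Let $\omega_\vT=\P[v=\vT,\,x_\Theta>0]$ and $\omega_\vF=\P[v=\vF,\,x_\Theta>0]$. Lemma~\ref{lem:run}(c), Lemma~\ref{lem:final} and Fatou's lemma give
\[
\eps_t(r)\ge(\omega_\vT-o(1))X_\sL(t)+(\omega_\vF-o(1))X_\sD(t).
\]
For a nonrevealing baseline, $\omega_\vT=r$ and $\omega_\vF=1-r$. For a general baseline, take $r$ close to $1$. The first run then starts at time $0$ with doubt $(1-r)/r>0$, and it ends with probability at most $(1+B)(1-r)/r$. So $\omega_\vT\to1$ as $r\to1$. Likewise $\omega_\vF\to1$ as $r\to0$. This proves the bound on the supremum. \qed

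\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\subsubsection*{Signals with a prescribed value}
Let $w$ be convex on $[0,1]$ and positive on $(0,1]$, with $w(0)=w'(0+)=0$ and slopes at most $\frac14$. Let $\nu=dw'$ on $(0,1)$. Construct a signal whose outcomes $(\sD,y)$ have law $\nu(dy)$ under $\vF$ and $y\,\nu(dy)$ under $\vT$. Its outcomes $(\sL,y)$ have these two laws exchanged, and the remaining probability goes to a blank outcome. With a common prior, its value at doubt $x\le1$ is $\int(x-y)^+\nu(dy)=w(x)$ on both sides.

This baseline is symmetric and nonrevealing, and it satisfies Assumption~\ref{as}(a). If it also satisfies Assumption~\ref{as}(b), then Propositions~\ref{prop:reduce} and~\ref{prop:arb} give, for each $r$,
\begin{equation}\label{eq:equiv}
\eps_t(r)\sim\sup_{r'}\eps_t(r')\sim X(t).
\end{equation}

\subsubsection*{Proof of (a)}
Let $w$ have slope $a_j=1/(4\,j!)$ on $(\e^{-j},\e^{-j+1})$ for $j\ge1$. Let $\tilde w\ge w$ be its piecewise linear interpolant at the points $\e^{-i^2}$, $i\ge0$. Realize both functions by signals. The second signal has weakly lower Bayes risk at every prior. With two states, this means that it is Blackwell more informative \cite{Bla53}.

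Put $z=\ln(1/x)$. For a constant $C$, we have $k(x)\ge a_{\lceil z\rceil+1}/C$. Also $\tilde k(x^2)\le a_j$ for some $j\ge2z-C\sqrt z$. Hence $\tilde k(x^2)/k(x)\to0$. Since $k\le\tilde k$, Assumption~\ref{as}(b) holds for both societies. The society with the tool is itself a baseline, so \eqref{eq:equiv} applies to both and gives $R_t\sim\tilde X(t)/X(t)$.

Let $n=i^2$ and $y=\e^{-n}$, with $i\to\infty$. Then $w(y)\sim(1-1/\e)a_{n+1}y$. So the slope of $\tilde w$ on $(\e^{-(i+1)^2},y)$ is asymptotic to $(1-1/\e)a_{n+1}$. Moreover $\tau(y/\e)\sim1/a_{n+1}$, and \eqref{eq:compare} gives $\tilde\tau(y)\le\tau(y)=o(1/a_{n+1})$. At $t=\lceil\tau(y/\e)\rceil$ we therefore have
\[
X(t)\sim y\,\e^{-1},\qquad\tilde X(t)\sim y\,\e^{-(1-1/\e)} .
\]
The ratio tends to $\e^{1/\e}$, and Theorem~\ref{thm:upper} gives the matching upper bound.

\subsubsection*{Proof of (b)}
\emph{The tool.} The article has a hidden feature $\zeta>0$, independent of $v$. Given $v$ and $\zeta$, each query independently returns $v$ with probability $1-\e^{-\zeta}$, and otherwise abstains. Take $\delta\le\frac14$ and $r=1/(1+\delta)$. Let $\zeta$ have a mixture of gamma laws with shape $b>1$, so that
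\[
y(s):=\delta\,\E\,\e^{-\zeta s}=\delta\sum_{j\ge1}q_j(1+s/n_j)^{-b},\qquad
\sum_jq_j=1,\quad n_j\ge n_1\ge4(b+1).
\]
Both $y$ and $-y'$ are log-convex, being Laplace transforms.

\emph{The baseline.} Put $\kappa=(1+1/n_1)^{-b-1}<1$. Define $w$ on $(0,\delta]$ by
\[
w(y(s))=-\kappa y'(s),
\]
and extend it to $[\delta,1]$ along its tangent. Its slope is $h(y(s))=\kappa y''(s)/|y'(s)|$. This is nonincreasing in $s$ and at most $(b+1)/(n_1+s)$. So $w$ is convex and is realized by a signal as above.

To check Assumption~\ref{as}(b), let $\chi=-y'/y$, so that $k(y(s))=\kappa\chi(s)$. The function $\chi$ is nonincreasing, and $s\chi(s)\le b$. If $y(s')=y(s)^2$, then $s'\chi(s)\ge\ln(1/y(s))$. Hence $\chi(s')/\chi(s)\le b/\ln(1/y(s))\to0$, as required.

Finally, $\psi(h)\le1/h$ gives
\begin{equation}\label{eq:clock}
\tau(y(s))\le\frac1\kappa\int_0^s\frac{y'(u)^2}{y(u)\,y''(u)}\,du .
\end{equation}

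\emph{Equilibrium with the tool.} Suppose the first $n$ agents used the tool, disliking only upon the answer $\vF$, and all of them liked. The doubt is then $y(n)$. For the next agent, the same plan has $e_1=0$ and $e_2=y(n+1)/y(n)$. Its gain \eqref{eq:gain} is
\[
y(n)-y(n+1)>-y'(n+1)\ge-\kappa y'(n)=w(y(n)).
\]
So she strictly prefers the tool. If it abstains, her odds of $\vF$ are $y(n+1)/\E\,\e^{-\zeta}\le\delta$, and she likes. By induction, this continues until the first dislike, which reveals that $v=\vF$. Therefore
\begin{equation}\label{eq:toolerror}
\tilde\eps_t(r)=(1-r)\,\E\,\e^{-\zeta t}=r\,y(t).
\end{equation}
By \eqref{eq:equiv}, both ratios satisfy $R_t\ge(1-o(1))\,r\,y(t)/X(t)$. Put $\theta=\kappa(1+1/b)$.

\emph{The constant $\e$.} Take $q_1=1$. The integrand in \eqref{eq:clock} then equals $b/(b+1)$. So $X(t)\le y(\theta t)$, and
\[
\liminf_t\,y(t)/X(t)\ge\theta^b .
\]
Let $\delta\to0$ and $n_1\to\infty$, and then $b\to\infty$. Then $r\theta^b\to\e$.

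\emph{The constant $1+\e$.} Take $n_j=n_1(j!)^2$ and $q_j$ proportional to $((j-1)!)^{-b}$. Let $s_j=jn_j$. For each $u>0$, as $j\to\infty$,
\[
\frac{y(us_j)}{\delta q_{j+1}}\ \longrightarrow\ 1+u^{-b}.
\]
Indeed, term $j$ contributes $(u+1/j)^{-b}$, and term $j+1$ tends to $1$. The later terms contribute at most $\sum_{i>j+1}q_i/q_{j+1}\to0$. The earlier terms contribute at most $u^{-b}\sum_{i<j}\big(i\cdot i!/(j\cdot j!)\big)^b\to0$.

Since $y$ and $-y'$ are convex, the first two derivatives of the rescaled functions converge as well. The integrand in \eqref{eq:clock} is at most $1$. By dominated convergence, for each fixed $L>0$,
\[
\limsup_j\frac{\tau(y(Ls_j))}{s_j}\le\frac1\theta\int_0^L\frac{du}{1+u^b}<\frac{I_b}\theta,
\qquad I_b=\int_0^\infty\frac{du}{1+u^b}=\frac{\pi/b}{\sin(\pi/b)} .
\]
At $t_j=\lceil s_jI_b/\theta\rceil$ we thus have $X(t_j)\le y(Ls_j)$ for large $j$. Letting $j\to\infty$ and then $L\to\infty$ gives
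\[
\limsup_t\,y(t)/X(t)\ge1+(\theta/I_b)^b .
\]
Since $I_b=1+O(b^{-2})$, the same order of limits as before gives $r\big(1+(\theta/I_b)^b\big)\to1+\e$. \qed

\subsubsection*{Optimality in Corollary~\ref{cor}}
Use the two baseline signals from part (b), now with the prior $\frac12$. Since $y''/|y'|\to0$, we have $y(s)-y(s+1)\sim w(y(s))/\kappa$, where $\kappa<1$. By \eqref{eq:line}, $u_t-u_{t+1}\le(1+u_t)w(u_t)$. So for large $t$, $u_t=y(s)$ implies $u_{t+1}\ge y(s+1)$. It follows that $u_t\ge y(t+C)$ for a constant $C$ and all large $t$. Thus $p_t\ge(1-o(1))y(t)$. Together with \eqref{eq:equiv} and the two lower bounds on $y/X$, this proves optimality. \qed

\end{document}
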